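# Causal Effect Identifiability Under Arbitrary Latent Confounding Without Auxiliary Variables: Sharp Smoothness Criteria

Claude

*Autonomous unpublished manuscript*

## Abstract

We ask when the joint law of a treatment and an outcome determines a confounded causal effect. For linear models with independent confounders and finite moments, Li, Kwok, Guo and Liu (2026) state a characterization with two identifiable cases. We show that their case with Gaussian treatment noise is false for two or more confounders, and we find sharp criteria to replace it. These criteria allow any number of dependent confounders acting nonlinearly, and they involve only the law of the confounded part of the treatment. If the outcome has a finite $p$-th moment, the effect is identifiable unless this law lies in the Besov space $B^p_{1,1}$. For $p>1$ this criterion is exact among positive densities with regular tails. With no moment assumption, the effect is identifiable unless the law satisfies a Szegő-type integral condition, and this criterion is exact among unimodal laws. We also extend the other identifiable case to arbitrary outcome errors.

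## 1. Introduction

When a treatment $T$ and an outcome $O$ share hidden causes, their association mixes the causal effect with confounding. The usual remedies need an instrument, a mediator or a proxy. Without one, any identifying information has to come from the shape of the law of $(T,O)$.

Li et al. (2026) study this question in linear structural causal models (SCMs) with independent confounders and finite moments of all orders. They state that the effect is identifiable in exactly two cases. In the first, the treatment noise $\epsilon_T$ is non-Gaussian and all confounders are Gaussian. In the second, $\epsilon_T$ is Gaussian and no confounder has an additive Gaussian component. They give two preliminary statements on nonlinear confounding and leave its characterization open.

We study the model $T=U+\epsilon_T$, $O=\alpha T+V$, where the unobserved pair $(U,V)$ is independent of $\epsilon_T$ and otherwise arbitrary. In items 1 and 2 below, $\epsilon_T$ is Gaussian and $U$ has no Gaussian component.

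1. The effect is identifiable if the law of $U$ is not Szegő (Definition 2). It is also identifiable if, for some $p>0$, $\mathbb E|O|^p<\infty$ and $U$ has no density in $B^p_{1,1}$ (Theorem 1).
2. Both criteria are exact: the first for unimodal laws, the second for regular laws (Definition 3) and $1<p\le\infty$. When the criterion fails, some outcome mechanism leaves an interval of feasible effects (Theorem 2).
3. In linear SCMs with $n$ confounders, the second case of Li et al. guarantees identifiability if and only if $n=1$. With exponential moments, it does so if and only if $n\le3$ (Theorem 3).
4. If $U$ is Gaussian and $\epsilon_T$ is not, the effect is identifiable for every $V$, with no moment assumption (Theorem 4).

With Gaussian treatment noise, then, the absence of a Gaussian component in $U$ is not enough. The boundary is set by the smoothness of its law, and it moves with the number of moments of the outcome.

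## 2. Preliminary

### 2.1. Statistical Foundations

#### § Characteristic Function

For a finite measure or integrable function $m$, write $\hat m(\xi)=\int e^{i\xi u}m(du)$, and let $\|m\|_1$ be its total variation. The characteristic function of $X$ is $\phi_X$. "Gaussian" always means non-degenerate. The letter $C$ denotes finite constants that may change from line to line.

**Definition 1** (Li et al., 2026). $X$ is *Gaussian-separable* if $X\overset d=X'+Z$ for some $X'$ and some Gaussian $Z$ independent of $X'$.

Such an $X$ has a continuous, strictly positive density, and $|\phi_X(\xi)|\le e^{-c\xi^2}$ for some $c>0$. We use three classical results.

- **Marcinkiewicz** (Kagan et al., 1973, Lemma 1.4.2). If $\log\phi_X$ is a polynomial near $0$, then $X$ is Gaussian or constant.
- **Kagan–Linnik–Rao** (Kagan et al., 1973, Theorem 10.3.1; see also Forré, 2026). Let $\sum_k a_kX_k\overset d=\sum_l b_lY_l$. On each side, suppose the variables are independent and non-constant, and the vectors are nonzero and pairwise non-proportional. If $a_k$ is proportional to no $b_l$, then $X_k$ is Gaussian. If $a_k=b_l$, then $\log\phi_{X_k}-\log\phi_{Y_l}$ is a polynomial near $0$.
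- **F. and M. Riesz** (Rudin, 1987, Chapter 17). If the Poisson integral of a complex measure on the circle is holomorphic, then the measure has a density $g$. Unless $g=0$, the function $\log|g|$ is integrable.

#### § Smoothness

Fix an even real $\chi\in C_c^\infty(-2,2)$ equal to $1$ on $[-1,1]$, and put $\psi(\xi)=\chi(\xi)-\chi(2\xi)$. Let $\Delta_0m$ have Fourier transform $\chi\hat m$. For $j\ge1$, let $\Delta_jm$ have Fourier transform $\psi(2^{-j}\xi)\hat m(\xi)$. For $p>0$, the Besov space $\mathcal B^p=B^p_{1,1}(\mathbb R)$ is defined by
$$\sum_{j\ge0}2^{jp}\|\Delta_jm\|_1<\infty .$$
Roughly, its members have $p$ integrable derivatives. We set $\mathcal B^\infty=\bigcap_p\mathcal B^p$, the smooth functions whose derivatives of all orders are integrable.

For $p>1$, members of $\mathcal B^p$ are bounded and continuous. The space is then stable under multiplication by $C_c^\infty$ functions, and under $f\mapsto F\circ f$ for smooth $F$ with $F(0)=0$ (Bahouri et al., 2011, Chapter 2).

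**Definition 2.** A law is *Szegő* if it has a density $f$ such that, for some $c>0$,
$$\int e^{-c|u|}\log^-f(u)\,du<\infty,\qquad \log^-f=\max(-\log f,0).$$

**Definition 3.** A law is *regular* if (i) on each bounded interval it dominates a positive multiple of Lebesgue measure, and (ii) outside some compact set it has a density $e^\ell$, where $\ell$ is smooth and $\ell^{(k)}$ is bounded for each $k\ge2$.

**Remark.** Gaussian, Laplace, logistic and Student laws are regular. Regularity requires no smoothness inside the compact set.

### 2.2. Problem Setting

A *model* is
$$T=U+\epsilon_T,\qquad O=\alpha T+V,\qquad \epsilon_T\perp\!\!\!\perp(U,V),\tag{1}$$
with $\epsilon_T$ non-constant. This covers $U=f_T(L)$ and $V=f_O(L,\epsilon_O)$ for arbitrary measurable functions and an arbitrary vector $L$ of confounders. Raising $T$ by one unit through an intervention raises $O$ by $\alpha$, so $\alpha$ is the causal effect. We write $\mu$ for the law of $U$. A Gaussian $\epsilon_T$ is taken to be $\mathcal N(0,\sigma^2)$, with $\sigma$ unknown.

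A *linear SCM* is the special case
$$U=\sum_{k=1}^nL_k,\qquad V=\sum_{k=1}^n\beta_kL_k+\epsilon_O .\tag{2}$$
Here $L_1,\dots,L_n,\epsilon_T,\epsilon_O$ are independent and non-constant, and the $\beta_k$ are distinct and nonzero.

We use the notion of identifiability of Li et al. Given a condition and a model satisfying it, the *feasible set* $\mathbb S$ consists of the effects of all models that satisfy the same condition and give the same law of $(T,O)$. The effect is *identifiable* if $\mathbb S=\{\alpha\}$. Tildes mark a competing model. A moment assumption of order $p=\infty$ means that all moments are finite.

## 3. Identifiability

### 3.1. Theoretical Results

#### § Condition A: Identifiable Cases

**Condition A.** $\epsilon_T$ is Gaussian and $U$ is not Gaussian-separable.

**Theorem 1.** *Under Condition A, the effect is identifiable in each of the following cases.*

*(a) $\mu$ is not Szegő.*

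*(b) For some $0<p\le\infty$, $\mathbb E|O|^p<\infty$ and $\mu\notin\mathcal B^p$.*

*Moreover, for $0<p<\infty$ there is a constant $C_p$, independent of the model, such that every $\tilde\alpha\in\mathbb S\setminus\{\alpha\}$ satisfies*
$$\big(\sigma^2|\alpha-\tilde\alpha|\big)^p\sum_{j\ge1}2^{jp}\|\Delta_j\mu\|_1\le C_p\,\mathbb E|O|^p.\tag{3}$$

**Intuition.** Two different effects force a reweighted copy of $\mu$ to extend holomorphically to a strip. As the strip narrows, this copy approaches $\mu$ at a speed governed by the moments of $O$. A rough law cannot be approximated that quickly by holomorphic functions.

The proof starts from the following identity. All lemmas are proved in Appendix A.

**Lemma 1.** *If two models satisfy Condition A and give the same law of $(T,O)$, then $\sigma=\tilde\sigma$ and $\mu=\tilde\mu$. If also $\kappa=\sigma^2(\alpha-\tilde\alpha)\ne0$, there are variables $Y,\tilde Y$, each distributed as $O/\kappa$, such that*
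$$\mathbb E e^{i\xi U+isY}=e^{\xi s}\,\mathbb E e^{i\xi\tilde U+is\tilde Y}\qquad(\xi,s\in\mathbb R).\tag{4}$$

*Proof of Theorem 1.* Suppose that $\tilde\alpha\neq\alpha$ is feasible. Define complex measures $\mu_s=\mathbb E[e^{isY};U\in\cdot\,]$, and likewise $\tilde\mu_s$. Then (4) reads $\hat\mu_s(\xi)=e^{\xi s}\hat{\tilde\mu}_s(\xi)$. Also $|\mu_s|\le\mu$, and $\|\mu_s-\mu\|_1\le\mathbb E|e^{isY}-1|\to0$ as $s\to0$.

*Part 1: $\mu$ is Szegő.* Fix $b>0$. Since $|\hat\mu_{-b}(\xi)|\le\min(1,e^{-b\xi})$, the function
$$F(z)=\frac1{2\pi}\int e^{-i\xi z}\hat\mu_{-b}(\xi)\,d\xi$$
is holomorphic on $0<\operatorname{Im}z<b$. The Poisson kernel of this strip is
$$P_y(x)=\frac{\sin(\pi y/b)}{2b\,(\cosh(\pi x/b)-\cos(\pi y/b))},\qquad \hat P_y(\xi)=\frac{\sinh((b-y)\xi)}{\sinh(b\xi)}.$$
The identity $e^{\xi y}=\hat P_y(\xi)+e^{b\xi}\hat P_{b-y}(\xi)$ gives
$$F(\cdot+iy)=P_y*\mu_{-b}+P_{b-y}*\tilde\mu_{-b}.$$

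Map the strip conformally onto the disc, sending $ib/2$ to $0$. Normalized arc length corresponds to $P_{b/2}(x)\,dx$ on each edge. The function $F$ becomes the Poisson integral of the finite measure corresponding to $P_{b/2}\,\mu_{-b}$ on the lower edge and $P_{b/2}\,\tilde\mu_{-b}$ on the upper edge. By the Riesz theorem, $\mu_{-b}$ has a density $f_b$, and if $\mu_{-b}\ne0$ then
$$\int\frac{\log^-|f_b(u)|}{\cosh(\pi u/b)}\,du<\infty .$$

Letting $b\to0$ shows that $\mu$ is a total-variation limit of absolutely continuous measures, so it has a density $f$. For small $b$ we have $\mu_{-b}\neq0$, and $|f_b|\le f$. Hence $\mu$ is Szegő. This proves (a).

*Part 2: inequality (3).* Fix an integer $r>p$. Expanding $((x-1)-(x-z))^{2r-1}$ gives polynomials $Q_k,\tilde Q_k$ with
$$(z-1)^{2r-1}=\sum_{k=0}^{r-1}\Big[Q_k(z)\,x^k(x-1)^r+\tilde Q_k(z)\,x^k(x-z)^r\Big].$$
Put $z=e^{\xi s}$ and apply the linear functional $x^k\mapsto\hat\mu_{ks}(\xi)=z^k\hat{\tilde\mu}_{ks}(\xi)$. We obtain
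$$(z-1)^{2r-1}\hat\mu(\xi)=\sum_{k=0}^{r-1}\Big[Q_k(z)\,\hat\nu_k(\xi)+z^{k+r}\tilde Q_k(z)\,\hat{\tilde\nu}_k(\xi)\Big],$$
where $\nu_k=\mathbb E[e^{iksY}(e^{isY}-1)^r;U\in\cdot\,]$, and $\tilde\nu_k$ is defined likewise.

Take $s=2^{-j}$ and multiply by $\psi(s\xi)/(z-1)^{2r-1}$. Since $\psi$ vanishes near $0$, each coefficient on the right becomes $m(s\xi)$ for some $m\in C_c^\infty$ independent of $j$. The inverse Fourier transform of $m(s\xi)$ has $L^1$ norm independent of $s$. Therefore
$$\|\Delta_j\mu\|_1\le C\sum_k\big(\|\nu_k\|_1+\|\tilde\nu_k\|_1\big)\le C\,\mathbb E\min\big(1,|2^{-j}O/\kappa|^r\big).$$
Finally, $\sum_j2^{jp}\min(1,|2^{-j}y|^r)\le C|y|^p$ because $0<p<r$. This proves (3), and (b) follows. ∎

#### § Condition A: Unidentifiable Cases

**Theorem 2.** *Let $\mu$ be a law that is not Gaussian-separable, let $\sigma>0$, and let $\alpha\in\mathbb R$. Suppose that one of the following holds.*

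*(a) $\mu$ is unimodal and Szegő.*

*(b) For some $1<p\le\infty$, $\mu$ is regular, has a finite $p$-th moment, and lies in $\mathcal B^p$.*

*Then there is a model with $U\sim\mu$, $\epsilon_T\sim\mathcal N(0,\sigma^2)$ and effect $\alpha$ whose feasible set under Condition A contains $[\alpha-1,\alpha+1]$. In case (b), it also has $\mathbb E|O|^p<\infty$.*

**Intuition.** A law without a Gaussian component may still be a mixture of ever narrower Gaussians. Each one can hide a change of effect, at the cost of an outcome error inversely proportional to its width. Besov smoothness measures whether this cost has $p$ moments. For very light tails we need non-Gaussian mixture components.

We use two mixture representations and a positivity criterion in the spirit of Pólya's. Fix $c\ge1$, and let $k_\tau$ be the density proportional to $\exp(-\tau\cosh cx)$.

**Lemma 2.** *Suppose that $\mu$ has an almost everywhere continuous density $f$ with $f(u)\ge\exp(-C\cosh cu)$ for all $u$. Then $\mu$ is the law of $M+X$, where $X$ has density $k_\tau$ conditionally on a random pair $(M,\tau)$.*

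**Lemma 3.** *Let $\Lambda:[0,\delta]\to\mathbb C$ be $C^2$, with $\Lambda(0)=0$ and $\int_0^\delta|\Lambda''|\le-\operatorname{Re}\Lambda'(0)$. Then some characteristic function equals $(1-s/\delta)e^{\Lambda(s)}$ on $[0,\delta]$ and vanishes for $s\ge\delta$.*

**Lemma 4.** *Under hypothesis (b), $\mu$ is the law of $M+A^{-1/2}Z$, where $A>0$, $\mathbb EA^{p/2}<\infty$, and $Z\sim\mathcal N(0,1)$ is independent of $(M,A)$.*

*Proof of Theorem 2.* For each $\theta\in[-1,1]$ we construct a pair $(U,W_\theta)$, independent of $\epsilon_T$, with $U\sim\mu$. We then set
$$O=\alpha T+\theta\epsilon_T+W_\theta=(\alpha+\theta)T+(W_\theta-\theta U).$$
This model has effect $\alpha+\theta$. It suffices to make the law of $(T,\theta\epsilon_T+W_\theta)$ independent of $\theta$. Below, $Z'$ is an independent standard Gaussian variable.

*Case (b).* Write $U=M+A^{-1/2}Z$ as in Lemma 4, and put
$$W_\theta=-\theta\sigma^2A^{1/2}Z+\sqrt{(1-\theta^2)(\sigma^2+\sigma^4A)}\;Z'.$$
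Given $(M,A)$, the pair $(T,\theta\epsilon_T+W_\theta)$ is Gaussian with mean $(M,0)$. Its variances are $\sigma^2+1/A$ and $\sigma^2+\sigma^4A$, and its covariance is $\theta\sigma^2-\theta\sigma^2=0$. None of these depends on $\theta$. The moments of $U$ and $A$ give $\mathbb E|O|^p<\infty$.

*Case (a).* Take a density $f$ that is monotone on each side of the mode, and take $c\ge1$ in Definition 2. To the right of the mode,
$$\log^-f(u)\int_u^{u+1}e^{-c|x|}dx\le\int e^{-c|x|}\log^-f(x)\,dx<\infty .$$
A symmetric bound holds on the left. Hence $f\ge\exp(-C\cosh cu)$, and Lemma 2 gives $U=M+X$.

Put $\delta=1/(4c^2)$ and
$$\Lambda(s)=\tau\cosh(cx)-\tau(1+s)\cosh\big(c(x+i\theta s)\big).$$
Then $-\operatorname{Re}\Lambda'(0)=\tau\cosh cx$. Both $|\sinh z|$ and $|\cosh z|$ are at most $\cosh(\operatorname{Re}z)$, so $|\Lambda''|\le4c^2\tau\cosh cx$ on $[0,\delta]$. Given $(M,\tau)$ and $X=x$, draw $Y_\theta$ from the law supplied by Lemma 3. This law is weakly continuous in $(\tau,x)$, so the construction is measurable.

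For $0\le s\le\delta$, the conditional expectation of $e^{i\xi X+isY_\theta}$ given $(M,\tau)$ is a factor independent of $\theta$ times
$$\int e^{i\xi x}e^{-\tau(1+s)\cosh(c(x+i\theta s))}dx=e^{\theta\xi s}\int e^{i\xi x}e^{-\tau(1+s)\cosh cx}dx.$$
The contour shift is valid because $|c\theta s|\le1/4$, so the integrand decays uniformly between the two contours. Multiplying by $e^{i\xi M}$ and averaging gives
$$\mathbb Ee^{i\xi U+isY_\theta}=e^{\theta\xi s}\,\mathbb Ee^{i\xi U+isY_0}.$$
For $s>\delta$ both sides vanish, and the case $s<0$ follows by conjugation.

Set $W_\theta=\sigma^2Y_\theta+\sigma\sqrt{1-\theta^2}\,Z'$. The characteristic function of $(T,\theta\epsilon_T+W_\theta)$ is then $e^{-\sigma^2(\xi^2+s^2)/2}\,\mathbb Ee^{i\xi U+i\sigma^2sY_0}$, which does not depend on $\theta$. ∎

Call $\mu$ *$p$-identifying* if the effect is identifiable under Condition A in every model with $U\sim\mu$ and $\mathbb E|O|^p<\infty$. For $p=0$ there is no moment restriction. Theorems 1 and 2 combine into the following characterization.

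**Corollary 1.** *Let $\mu$ be a law that is not Gaussian-separable.*

*(a) If $\mu$ is unimodal, it is $0$-identifying if and only if it is not Szegő.*

*(b) If $1<p\le\infty$ and $\mu$ is regular with a finite $p$-th moment, it is $p$-identifying if and only if $\mu\notin\mathcal B^p$.*

**Remark.** The case $p=\infty$ corresponds to the moment assumption of Li et al. A regular law with a smooth density satisfies $|f^{(k)}(u)|\le C_k(1+|u|)^kf(u)$. So in this case the criterion says that $\mu$ is identifying if and only if it has no $C^\infty$ density.

#### § Condition B: The Number of Confounders Matters

**Condition B** (Condition 2 of Li et al.). The model is a linear SCM, $\epsilon_T$ is Gaussian, and no $L_k$ is Gaussian-separable.

Theorem 2 of Li et al. asserts identifiability under Condition B for every $n$, assuming that all moments are finite.

**Theorem 3.** *Under Condition B, the following hold.*

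*(a) If $n=1$, the effect is identifiable.*

*(b) If $n\le3$ and each $L_k$ has a finite exponential moment, the effect is identifiable.*

*(c) For each $n\ge2$, there is a model for which $\mathbb S$ contains an interval. Its noises and those of its competitors have mean zero and finite moments of all orders.*

*(d) Let $n\ge4$, let the $L_k$ be standard Laplace, and let all $\beta_k>0$. Let $\epsilon_O$ be an independent sum of a standard Laplace and a centered Gaussian variable. Then $\mathbb S$ contains an interval, realized by competitors with mean-zero noises and exponential moments. For $n\ge5$ the same holds with Gaussian $\epsilon_O$.*

**Intuition.** Several confounders can jointly contain a Gaussian component that none contains alone. The proof in Li et al. overlooks this when it equates the Gaussian factors in their Equation (9).

*Proof.* Put $\zeta_k=\alpha+\beta_k$, $v_k=(1,\zeta_k)$ and $e=(0,1)$. Then
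$$(T,O)=\sum_kL_kv_k+\epsilon_T(1,\alpha)+\epsilon_Oe .$$

*Parts (a) and (b).* All $L_k$ and $\tilde L_k$ are non-Gaussian. The Kagan–Linnik–Rao and Marcinkiewicz theorems give $\tilde n=n$ and, after relabeling, $\tilde\zeta_k=\zeta_k$. They also show that $P_k=\log\phi_{\tilde L_k}-\log\phi_{L_k}$ is a polynomial near $0$, as is the analogous difference $P_O$ for the outcome noise. Hence
$$\sum_kP_k(\xi+\zeta_ks)+P_O(s)=\tfrac12\tilde\sigma^2(\xi+\tilde\alpha s)^2-\tfrac12\sigma^2(\xi+\alpha s)^2.\tag{5}$$

If $n=1$, Lemma 1 gives $\sigma=\tilde\sigma$. Setting $s=0$ gives $P_1=0$, and the coefficient of $\xi s$ then gives $\alpha=\tilde\alpha$.

In case (b), fix a degree $d\ge3$, and let $c_k$ be the coefficient of that degree in $P_k$. By (5), $\sum_kc_k\zeta_k^l=0$ for $l=0,1,2$. Since $n\le3$, all $c_k$ vanish. Thus $P_k(t)=im_kt-q_kt^2/2$ with $m_k,q_k$ real.

A characteristic function that is analytic near $0$ is analytic in a horizontal strip (Lukacs, 1970, Theorem 7.1.1). So $\phi_{\tilde L_k}=\phi_{L_k}e^{P_k}$ on all of $\mathbb R$. If $q_k>0$ then $\tilde L_k$ is Gaussian-separable, and if $q_k<0$ then $L_k$ is. Hence $q_k=0$. The coefficients of $\xi^2$ and $\xi s$ in (5) now give $\alpha=\tilde\alpha$.

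*A common step for (c) and (d).* Let $\epsilon_O=\epsilon'+G$, with $G$ an independent centered Gaussian. The covariance matrix $\Sigma$ of $(\epsilon_T,\alpha\epsilon_T+G)$ is positive definite. Conversely, every positive definite $\Sigma$ arises in this way, with $\alpha=\Sigma_{12}/\Sigma_{11}$.

Suppose that for small $\eta>0$ we can replace the $L_k$ and $\epsilon'$, keeping each $L_k$ not Gaussian-separable, so that the law of $\sum_kL_kv_k+\epsilon'e$ is convolved with $\mathcal N(0,\eta D)$. Here $D=\sum_kd_kv_k^\top v_k+d_Oe^\top e$. Replacing $\Sigma$ by $\Sigma-\eta D$ restores the observed law and changes the effect to
$$\tilde\alpha=\alpha-\frac{\eta\sum_kd_k\beta_k}{\sigma^2-\eta\sum_kd_k}.$$
For small $\eta$, the coefficients $\tilde\beta_k=\zeta_k-\tilde\alpha$ remain distinct and nonzero. So $\mathbb S$ contains an interval whenever $\sum_kd_k\beta_k\ne0$.

*Part (c).* Let $w$ be an even density whose characteristic function $\omega$ lies in $C_c^\infty(-1,1)$. For example, take the normalized square of the Fourier transform of a narrow even bump function. Put $H=\max_{k,l}|\zeta_k-\zeta_l|$ and $t_k=k(H+3)$. Give $\epsilon'$ the density $w$, and give $L_k$ the density $w(x)(1+\cos t_kx)$.

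This density is even, continuous and rapidly decreasing. It has zeros, so $L_k$ is not Gaussian-separable. Its characteristic function is
$$\omega(t)+\tfrac12\omega(t-t_k)+\tfrac12\omega(t+t_k).$$
The product $\omega(s)\prod_k\phi_{L_k}(\xi+\zeta_ks)$ vanishes unless $|s|<1$, and then the arguments $\xi+\zeta_ks$ differ by at most $H$. Bumps belonging to different factors have centers at least $H+3$ apart, unless both centers are $0$. Since $n\ge2$, the product equals $\omega(s)\prod_k\omega(\xi+\zeta_ks)$.

Now replace $w$ by $w*\mathcal N(0,\eta)$ in the density of $L_1$ only. That density still has zeros, and the same calculation shows that the product is multiplied by $e^{-\eta(\xi+\zeta_1s)^2/2}$. The common step applies with $D=v_1^\top v_1$.

*Part (d).* We claim that for each real $c$,
$$M_c(z)=\frac{\exp(cz^3+3|c|z^2)}{1-z^2},\qquad|\operatorname{Re}z|<1,$$
is the moment generating function of a law that is not Gaussian-separable. The case $c=0$ is the Laplace law.

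For $c>0$, we use the Airy integral
$$\int e^{zx}\mathrm{Ai}(x)^2dx=\frac{e^{z^3/12}}{2\sqrt{\pi z}}\qquad(\operatorname{Re}z>0)$$
(see Okounkov, 2002). It shows that the density proportional to $e^x\mathrm{Ai}\big(x/(12c)^{1/3}\big)^2$ has moment generating function $(1+z)^{-1/2}e^{c(z^3+3z^2+3z)}$. Multiply this by $(1+z)^{-1/2}(1-z)^{-1}e^{-3cz}$, which belongs to a shifted difference of independent gamma variables. The result is $M_c$. Reflection handles $c<0$.

If this law had a Gaussian component of variance $t>0$, then $M_c(z)e^{-tz^2/2}$ would be a moment generating function on the strip, and so bounded on each vertical line. For $z=x+iy$ and large $|y|$, its modulus is comparable to
$$y^{-2}\exp\big((t/2-3cx-3|c|)\,y^2\big).$$
We can choose $x\in(-1,1)$ with $3cx+3|c|<t/2$, a contradiction. This proves the claim.

Since $n\ge4$, there is a nonzero vector $(c_k)$ with $\sum_kc_k\zeta_k^l=0$ for $l=0,1,2$. Put $c_O=-\sum_kc_k\zeta_k^3$. Replace the laws of $L_k$ and $\epsilon'$ by those with moment generating functions $M_{\eta c_k}$ and $M_{\eta c_O}$. The cubic terms cancel in the joint moment generating function. So the common step applies with $d_k=6|c_k|$ and $d_O=6|c_O|$, and $\sum_kd_k\beta_k>0$. If $n\ge5$, we can also arrange $c_O=0$, and then $\epsilon'=0$ is allowed. ∎

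**Remark.** Theorem 1 repairs the linear statement for every $n$ by placing the hypothesis on the sum $U$. There is no conflict with (d), because the competitors there have a Gaussian-separable sum.

**Remark.** Corollary 4 of Li et al. asserts identifiability when $\epsilon_T$ is Gaussian, $V=f_O(L)+\epsilon_O$, and no linear combination of $U$ and $f_O(L)$ is Gaussian-separable. This also fails.

Take the models of Theorem 2(b) with logistic $U$ and $p=\infty$. Let $\gamma_u$ be the characteristic function of $V$ given $U=u$. The $2\pi$-periodic extension of $\gamma_u\omega$ is continuous, and its Fourier coefficients are values of a density. It is therefore the characteristic function of an integer-valued law. Give $f_O(L)$ this conditional law, with $L$ a pair of independent uniform variables, and give $\epsilon_O$ the density $w$.

The new $V$ has conditional characteristic function $\gamma_u\omega^2$, so the observed law still does not depend on $\theta$. For $b\ne0$ and integer $k$, the characteristic function of $aU+bf_O(L)$ at $2\pi k/b$ equals $\phi_U(2\pi ka/b)$. Since $\phi_U(t)=\pi t/\sinh(\pi t)$ decays only exponentially, no linear combination is Gaussian-separable.

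#### § Condition C: Identifiable

**Condition C.** $U$ is Gaussian and $\epsilon_T$ is non-Gaussian.

**Theorem 4.** *Under Condition C, the effect is identifiable.*

**Intuition.** Changing the effect shifts the argument of $\phi_T$. A Gaussian $U$ can compensate for all such shifts only if $\log\phi_T$ is a polynomial.

*Proof.* Suppose that $a=\alpha-\tilde\alpha\ne0$. Put
$$H_h(z)=\mathbb Ee^{izU+ihV/a}\big/\mathbb Ee^{izU},$$
and define $\tilde H_h$ likewise. These functions are entire of order at most two, are jointly continuous in $(h,z)$, and tend to $1$ locally uniformly as $h\to0$. Since $(\tilde T,\tilde V)\overset d=(T,V+aT)$,
$$\phi_T(\xi+h)H_h(\xi+h)=\phi_T(\xi)\tilde H_h(\xi).\tag{6}$$
Thus the real zero set of $\phi_T$ is open as well as closed, so it is empty. Let $\lambda$ be the continuous logarithm of $\phi_T$.

Fix $R>0$. For small $\delta$ and $0\le h\le\delta$, principal logarithms define a holomorphic function $D_h(z)=\log\tilde H_h(z)-\log H_h(z+h)$ on $|z|<R$. By (6) and continuity in $h$, it equals $\lambda(\xi+h)-\lambda(\xi)$ on $(-R,R)$. Integrating in $h$ and then differentiating in $\xi$ gives
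$$\delta\lambda'(\xi)=D_\delta(\xi)-\int_0^\delta D_h'(\xi)\,dh .$$
So $\lambda$ extends holomorphically to $|z|<R$. As $R$ is arbitrary, $\lambda$ is entire.

By (6) and Hadamard's factorization theorem, $\lambda(z+h)-\lambda(z)$ is a polynomial of degree at most two for every small $h$. Hence $\lambda'''$ is constant. Then $\log\phi_{\epsilon_T}=\lambda-\log\phi_U$ is a polynomial, which contradicts Marcinkiewicz's theorem. ∎

**Remark.** Theorem 4 contains Theorem 1 and Corollary 3 of Li et al. Those results need all moments, and they need the confounding terms in $T$ and $O$ to be jointly Gaussian.

#### § Discussion

Theorem 1 holds for every law $\mu$, but we prove its converse only for unimodal or regular laws. Regularity cannot simply be deleted from Theorem 2(b): a smooth, compactly supported density lies in $\mathcal B^\infty$, yet it is identifying by Theorem 1(a). Theorem 2 produces one unidentifiable mechanism for each law. It does not say that every mechanism with that law is unidentifiable.

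### 3.2. Examples

| Law of $U$ | Is it $p$-identifying? | Reason |
|---|---|---|
| Uniform, exponential, or any law with an atom or a gap in its support | Yes, for all $p\ge0$ | Not Szegő |
| Density proportional to $\exp(-e^{u^2})$ | Yes, for all $p\ge0$ | Not Szegő |
| Gumbel | Not for $p=0$ | Unimodal and Szegő |
| Sum of $n$ independent standard Laplace variables | Exactly when $p\ge2n$ | Regular, with $\lVert\Delta_j\mu\rVert_1\asymp4^{-nj}$ |
| Logistic | No, even for $p=\infty$ | Regular and smooth |

None of these laws is Gaussian-separable, so that notion cannot tell them apart. For a Laplace $U$, finite outcome variance is exactly the moment assumption that guarantees identifiability.

## 4. Related Work

**§ No auxiliary variables.** The closest work is Li et al. (2026), from which we take the question and the notion of identifiability. The common step in Theorem 3 adapts their reallocation of Gaussian variance. Identification through non-Gaussianity goes back to Reiersøl (1950). Lewbel et al. (2024) treat a linear triangular system with independent latent factors. Ebbes et al. (2005) use a discrete latent instrument with Gaussian errors, and Shuai et al. (2023) use Gaussian confounders and an observed covariate. These last two are the nearest precedents for Theorem 4.

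**§ Independent component analysis.** Linear SCMs are mixtures of independent sources, whose uniqueness is studied by Kagan et al. (1973), Eriksson and Koivunen (2004), and Wang and Seigal (2024). Forré (2026) identifies sources without Gaussian components under additive Gaussian noise when the mixing matrix has full column rank. Parts (a) and (b) of Theorem 3 are applications of this classical theory, included to show that (c) and (d) are sharp. Theorems 1 and 2 assume no decomposition of $(U,V)$ into independent sources.

**§ Decomposition of distributions.** Identification of $\sigma$ from the law of $T$ is the starting point of Matias (2002). Failure of cancellation for compactly supported characteristic functions, and their periodic extension, are classical devices (Feller, 1971, Chapters XV and XIX). So is the appearance of new components under convolution (Linnik and Ostrovskii, 1977). The logistic and Laplace laws are known Gaussian scale mixtures (Andrews and Mallows, 1974). Lemma 4 obtains a location-scale mixture, with moment control, from Besov smoothness.

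## 5. Conclusion

With Gaussian treatment noise and arbitrary confounding, roughness of the confounded part of the treatment identifies the causal effect. We determined exactly how much roughness is needed for unimodal laws without moments, and for regular laws with a moment of any order above one. We also found the numbers of confounders at which the earlier linear criterion fails. An exact criterion for all laws, the range $0<p\le1$, and estimation rates remain open.

## A. Proofs of Lemmas

**Proof of Lemma 1.** The law of $T$ gives $\phi_U(\xi)e^{-\sigma^2\xi^2/2}=\phi_{\tilde U}(\xi)e^{-\tilde\sigma^2\xi^2/2}$. If $\sigma\ne\tilde\sigma$, one of $U,\tilde U$ is Gaussian-separable. Hence $\sigma=\tilde\sigma$ and $\mu=\tilde\mu$.

Let $\epsilon^*$ be an independent copy of $\epsilon_T$, and put $O^*=\alpha(U+\epsilon^*)+V$. Then $O^*\overset d=O$, and
$$\mathbb Ee^{i\xi T+isO}=e^{-\sigma^2\xi^2/2-\sigma^2\alpha\xi s}\,\mathbb Ee^{i\xi U+isO^*}.$$
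Equate this with the same expression for the competitor. Replacing $s$ by $s/\kappa$ gives (4), with $Y=O^*/\kappa$ and $\tilde Y=\tilde O^*/\kappa$. ∎

**Proof of Lemma 2.** The lower semicontinuous envelope of $f$ equals $f$ almost everywhere. So there is a continuous $g$, supported in some $[-R,R]$, with $0\le g\le f$ and $\int g\ge\frac12\int f$.

We claim that $g*k_\tau\le2f$ for large $\tau$. On $[-R-1,R+1]$ this holds because $g*k_\tau\to g$ uniformly and $f$ is bounded away from zero. For $|u|\ge R+1$ and $|x|\le R$, there is $\gamma>0$ with $\cosh(c(u-x))-1\ge\gamma\cosh cu$. Since $k_\tau(x)\le C\sqrt\tau\,e^{-\tau(\cosh cx-1)}$ for $\tau\ge1$, we get
$$g*k_\tau(u)\le C\sqrt\tau\,e^{-\gamma\tau\cosh cu}\le f(u)$$
for large $\tau$. This proves the claim.

The remainder $f-\frac14g*k_\tau$ is almost everywhere continuous and at least $f/2$. It therefore satisfies the same hypotheses with a larger $C$, and its mass is at most $\frac78\int f$. Iterating gives $f=\sum_lg_l*k_{\tau_l}$ almost everywhere, with all $g_l\ge0$. This is the required mixture. ∎

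**Proof of Lemma 3.** Put $K=-\operatorname{Re}\Lambda'(0)$ and
$$q(v)=\frac1\pi\operatorname{Re}\int_0^\delta\Lambda''(x)e^{-ivx}dx .$$
This is the inverse Fourier transform of the Hermitian extension of $\Lambda''1_{[0,\delta]}$. So $q\in L^2$ and $|q|\le K/\pi$. For $0\le s\le\delta$, Taylor's formula and Parseval's identity give
$$\Lambda(s)-\Lambda'(0)s=\int_0^s(s-x)\Lambda''(x)\,dx=-\int(e^{isv}-1-isv)\frac{q(v)}{v^2}\,dv .$$
We have $\int_{|v|>1}|q(v)/v|\,dv<\infty$ and $-Ks=\int(\cos sv-1)K/(\pi v^2)\,dv$. Hence, for some real $b$,
$$\Lambda(s)=ibs+\int\big(e^{isv}-1-isv1_{|v|\le1}\big)\frac{K/\pi-q(v)}{v^2}\,dv .$$
The right side is a Lévy–Khintchine exponent. Thus $e^\Lambda$ agrees on $[0,\delta]$ with a characteristic function. Multiply that function by the characteristic function $(1-|s|/\delta)_+$. ∎

**Proof of Lemma 4.** Let $G_a(u)=e^{-au^2/2}$, and let $\mathcal C_a$ be the cone of functions $b*G_a$ with $b\ge0$. For $a<a'$,
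$$G_a=\sqrt{\frac{a'}{2\pi}}\,\Big(1-\frac a{a'}\Big)^{-1/2}G_{aa'/(a'-a)}*G_{a'}.\tag{7}$$
In particular, $\mathcal C_a\subset\mathcal C_{a'}$. Choose $R>1$ so that $\rho=(1-1/R)^{-1/2}<2^{p-1}$. Applying (7) with $a'=R4^l$ to both terms shows that
$$D_l:=\rho\,G_{4^{l-1}}-G_{4^l}\in\mathcal C_{R4^l}.$$
Moreover, $0\le D_l\le\rho$ and $\|D_l\|_1\le C2^{-l}$. Telescoping gives
$$\sum_{l=1}^j\rho^{j-l}D_l=\rho^jG_1-G_{4^j}.\tag{8}$$

*Step 1: a signed expansion of $\log f$.* The density $f$ of $\mu$ is bounded, continuous and positive. Using a smooth cutoff and the stability properties of $\mathcal B^p$, write $\log f=\ell_0+\ell_1$. Here $\ell_0$ is smooth with bounded derivatives of every order at least two, and $\ell_1\in\mathcal B^p$ has compact support. If $p=\infty$, take $\ell_1=0$. The estimates below then hold for all finite $p$ with a single construction.

Let $q_j$ be the Schwartz function whose Fourier transform is the multiplier of $\Delta_j$ divided by $\hat G_{4^j}$. Put $r_j=q_j*\ell_0$ and $b_j=q_j*\ell_1$. Since $\log f$ is continuous and of polynomial growth, we have pointwise
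$$\log f=\sum_{j\ge0}\Delta_j\log f=\sum_{j\ge0}(r_j+b_j)*G_{4^j}.$$

For $j\ge1$, $q_j(u)=4^jq(2^ju)$ for a fixed Schwartz function $q$ whose moments all vanish. Taylor's formula shows that $\varepsilon_j=\sup|r_j|$ is $O(2^{-jN})$ for every $N$. Also $|r_0(u)|\le C(1+u^2)$.

The function $b_j$ is obtained from $\Delta_j\ell_1$ through the multiplier $\chi(2^{-j-1}\xi)/\hat G_{4^j}(\xi)$. This is $2^j$ times a dilate of a fixed $C_c^\infty$ function. So $n_j=\|b_j\|_1\le C2^j\|\Delta_j\ell_1\|_1$, and
$$\sum_j2^{j(p-1)}n_j<\infty .$$

*Step 2: a positive expansion.* Write $b_j=b_j^+-b_j^-$ with $b_j^\pm\ge0$ the positive and negative parts. For $l\ge1$, define
$$\lambda_l=(r_l+\varepsilon_l+b_l^+)*G_{4^l}+\sum_{j\ge l}\rho^{j-l}\,b_j^-*D_l\ \in\ \mathcal C_{R4^l}.$$
With $m_l=\sum_{j\ge l}\rho^{j-l}n_j$, we have $\sup\lambda_l\le C(\varepsilon_l+m_l)$ and $\int\lambda_lf\le C(\varepsilon_l+2^{-l}m_l)$. Since $\rho<2^{p-1}$, the sum $\sum_l2^{l(p-1)}m_l$ is finite. Therefore
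$$\sum_{l\ge1}\sup\lambda_l<\infty,\qquad\sum_{l\ge1}2^{lp}\int\lambda_lf<\infty.\tag{9}$$

By (8), the difference $\log f-\sum_{l\ge1}\lambda_l$ is a constant plus
$$\Big(r_0+b_0-\sum_{j\ge1}\rho^jb_j^-\Big)*G_1 .$$
Here $\sum_j\rho^jn_j<\infty$, and $G_1$ is a multiple of $G_2*G_2$. So this function equals $g*G_2$ for some $g$ with $|g(u)|\le C_0(1+u^2)$. Put $\lambda_0=(g+C_0(1+u^2))*G_2\in\mathcal C_2$. Then $\lambda_0(u)\le C(1+u^2)$, and for some $c_0,K>0$,
$$f=c_0\,G_K\exp\Big(\sum_{l\ge0}\lambda_l\Big).\tag{10}$$

*Step 3: exponentiation.* Draw $U\sim\mu$. Given $U$, draw independent Poisson variables $N_l$ with means $\lambda_l(U)$, for $l\ge0$. By (9), almost surely only finitely many are nonzero. By (10), the joint density of $U$ and $(N_l)$ is
$$c_0\,G_K(u)\prod_l\frac{\lambda_l(u)^{N_l}}{N_l!}.$$
A product of translates of $G_a$ and $G_{a'}$ is a positive multiple of a translate of $G_{a+a'}$. So, given $(N_l)$, the law of $U$ is a location mixture of Gaussians with precision
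$$A=K+2N_0+R\sum_{l\ge1}4^lN_l .$$
This gives the representation $U\overset d=M+A^{-1/2}Z$.

It remains to bound $\mathbb EA^{p/2}$. First,
$$\mathbb EN_0^{p/2}\le C\big(1+\mathbb E\lambda_0(U)^{p/2}\big)\le C\big(1+\mathbb E|U|^p\big)<\infty .$$
Next, with $N=\sum_{l\ge1}N_l$,
$$\Big(\sum_{l\ge1}4^lN_l\Big)^{p/2}\le N^{p/2}\sum_{l\ge1}2^{lp}N_l .$$
Given $U$, the variable $N$ is Poisson with uniformly bounded mean. Hence
$$\mathbb E[N^{p/2}N_l\mid U]=\lambda_l(U)\,\mathbb E[(N+1)^{p/2}\mid U]\le C\lambda_l(U).$$
Summing over $l$ and using (9) gives $\mathbb EA^{p/2}<\infty$. ∎
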